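# Cutting-plane optimization for pipelines with cached stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods solve convex problems in $d$ variables with about $d\log(1/\epsilon)$ oracle calls, but they move every variable at every call. This is wasteful when the oracle is a pipeline with cached intermediate results, where a stage is rerun only if its own variables or earlier ones have changed. Nesting one cutting-plane method inside another spares the early stages, at the price of multiplying their iteration counts. We show that this multiplication is unnecessary. Our deterministic algorithm, Tiered Cutting Planes (TierCut), runs stage $m$ only $\tilde O((d_1+\dots+d_m)\log(1/\epsilon))$ times, simultaneously for all $m$, where $d_m$ is the dimension of stage $m$. It applies to convex feasibility, nonsmooth minimization and saddle-point problems, and it also gives dimension-free bounds. A lower bound for randomized algorithms shows that TierCut has optimal cost, up to logarithmic factors, for every assignment of costs to stages. A second lower bound shows that, for deterministic algorithms, these factors cannot all be removed.

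## 1 Introduction

Cutting-plane methods are the standard route to high accuracy in nonsmooth convex optimization [Nemirovski and Yudin, 1983; Vaidya, 1996]. They are also used to learn halfspaces from counterexamples and to solve convex–concave games. Each step queries a point near the center of the region still under consideration, and the answer rules out a halfspace. The usual measure of efficiency is the number of queries.

Queries need not be equally expensive, however. Many oracles are computed by a chain of *modules*, each with its own variables. A simulator may feed a calibration model, a feature extractor may feed a predictor, or a design decision may feed an operational one. When intermediate results are stored, a query pays only for the modules from the first changed variable onward. One would therefore like to change the early variables rarely without increasing the number of queries.

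The two classical strategies each achieve half of this. Take two modules of dimensions $d_1\ll d_2$ and suppress logarithms. A joint cutting-plane method makes $d_2$ queries and reruns the first module at each one. A nested method runs the first module $d_1$ times but solves a new inner problem each time, for $d_1d_2$ queries. With more modules, its bound is the product of all the dimensions. The obstacle is that a cut is useful only near the center, and every cut can move the center in all coordinates. To our knowledge, it was not known whether $d_1$ expensive runs and $d_2$ queries can be had together.

We prove that they can, up to logarithmic factors, for any number of modules. The algorithm uses a center whose early coordinates move slowly regardless of the oracle's answers. For example, let $d_1=\sqrt d$ and $d_2=d$, with module costs $\sqrt d$ and $1$. Both classical bounds are then $\tilde O(d^{3/2})$, and ours is $\tilde O(d)$.

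**Summary of Contributions.** (*i*) Section 3 presents TierCut, which does not need to know the module costs. (*ii*) Section 4 shows that it runs each module about as often as would be necessary if all later modules were absent. (*iii*) Section 5 proves that these counts are necessary, which determines the minimax cost up to logarithmic factors. It also shows that a deterministic algorithm cannot always attain them within a constant factor.

## 2 Background and Related Work

### 2.1 Cutting-Plane Methods

Given a query $q$, a *separation oracle* for a convex set $Q\subseteq\mathbb R^d$ either confirms that $q\in Q$ or returns a unit vector $g$ such that
$$\langle g,z-q\rangle\ge0\qquad\text{for all }z\in Q.$$
If $Q$ contains a ball of radius $\epsilon$ around $z^*$, then every such *cut* satisfies $\langle g,z^*-q\rangle\ge\epsilon$. On a cube, finding a point of $Q$ takes $\Theta(d\log(1/\epsilon))$ queries. On a high-dimensional ball of radius $R$, it takes $\Theta(R^2/\epsilon^2)$ [Nemirovski and Yudin, 1983].

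### 2.2 The Method of Inscribed Ellipsoids

Write an ellipsoid as $\{\mu+L\xi:\|\xi\|\le1\}$. It lies on the retained side of a cut exactly when
$$\|L^\top g\|\le\langle g,\mu-q\rangle.\tag{1}$$
Tarasov et al. [1988] maximize $\log\det L$ subject to these constraints and query $\mu$. We make three changes to this scheme. The diagonal entries of a triangular $L$ receive unequal weights, a quadratic penalty replaces the initial body, and the right side of (1) becomes strictly concave in $\langle g,\mu-q\rangle$.

### 2.3 Related work

The closest earlier methods are nested decompositions, which go back to Benders [1962]. Gladin et al. [2021] place a cutting-plane method for a small block outside a solver for a smooth block. Blanchard et al. [2023] recurse over $p$ blocks to save memory, using $(O((d/p)\log(1/\epsilon)))^p$ queries. These methods change outer blocks rarely, and their bounds are products. Fast joint methods [Vaidya, 1996; Jiang et al., 2020] reduce the arithmetic per query but do not control which coordinates move.

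Separate counts for separate blocks are known for smooth, strongly convex problems [Kovalev et al., 2022]. Gruntkowska et al. [2025] analyze layer freezing under smoothness assumptions, and Zhang et al. [2026] give near-optimal rates with rarely refreshed Hessians. Those results use different oracle models and do not cover the nonsmooth, high-accuracy regime.

Several of our ingredients have precedents. The cost model is that of Lin et al. [2021]. Triangular factors are used to keep slow parameters fixed in Markov chain Monte Carlo [Lewis, 2013; Torrado and Lewis, 2020]. Gaussian relative entropy is combined with constraints like (1) in confidence-weighted learning [Dredze et al., 2008]. Updating only after a potential has grown is a familiar device in bandits [Abbasi-Yadkori et al., 2011]. The main new ingredient in the upper bound is the stability estimate of Lemma 1.

## 3 Tiered Cutting Planes (TierCut)

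### 3.1 Problem Setup

The $d$ coordinates are divided, in order, among $N$ modules of dimensions $d_1,\dots,d_N$. The domain is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$. Each $\mathcal X_m$ is a known, nonempty, compact convex subset of the ball of radius $R_m$ about the origin. Unmarked norms are Euclidean for vectors and operator norms for matrices.

Given queries $q_1,\dots,q_T$, module $m$ is *run* in round $t$ if $t=1$, or if $q_t$ and $q_{t-1}$ differ in one of the first $m$ modules. Let $n_m$ be its number of runs. With module costs $c_m\ge0$, the total cost is
$$\Gamma=\sum_{m=1}^Nc_mn_m.$$
The point that an algorithm returns counts as its last query. We consider two tasks.

- **Feasibility.** Given a separation oracle for a convex set $Q$ that contains a ball of radius $\epsilon$ centered in $\mathcal X$, find a point of $Q$.
- **Minimization.** Given values and subgradients of norm at most one of a convex function $f$, find $z\in\mathcal X$ with $f(z)\le\min_{\mathcal X}f+\epsilon$.

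The oracle returns all $d$ coordinates of its cut or subgradient. This is the case when it reports a violated linear constraint, or when Jacobians are cached along with intermediate outputs. As usual in oracle complexity, the algorithm's own computation is not charged.

**Definition 1. Prefix Complexity.** *Let*
$$k_m=\frac{d_m}2\ln\Big(1+\frac{R_m^2}{d_m\epsilon^2}\Big),\qquad K_m=1+k_1+\dots+k_m,\qquad K=K_N.$$

On the cube $[-1,1]^d$ we take $R_m=\sqrt{d_m}$, so that $K_m=\Theta((d_1+\dots+d_m)\log(1/\epsilon))$ for $\epsilon\le1/2$. In any dimension, $k_m\le R_m^2/(2\epsilon^2)$.

### 3.2 Algorithm

**Step 1) Tiering Phase.** Modules with the same value of $\lfloor\log_2K_m\rfloor$ form a *tier*. Number the tiers $1,\dots,J$ in pipeline order. Then
$$J\le\min\{N,\,1+\log_2K\}.$$
Let $\bar K_j$ be the largest $K_m$ in tier $j$. Let $\Pi_j$ be the coordinate projection onto tiers $1,\dots,j$, with $\Pi_0=0$. For a coordinate $i$ in module $m$ and tier $j$, set
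$$w_i=1/\bar K_j,\qquad\rho_i^2=\epsilon^2+R_m^2/d_m.$$
Finally, set
$$\kappa=\frac1{10+4\log_2K},\qquad\delta_j=\frac{\kappa}{1600J\bar K_j}.$$

**Step 2) Centering Phase.** For $\mu\in\mathbb R^d$ and a lower triangular $L$ with positive diagonal, define
$$\Psi(\mu,L)=\sum_{i=1}^dw_i\left[\frac{\mu_i^2+\|L^\top e_i\|^2}{2\rho_i^2}-\frac12-\ln\frac{L_{ii}}{\rho_i}\right].$$
This function is strictly convex, has compact sublevel sets, and has minimum zero.

The cut $g_a$ received in round $a$ has slack $s_a(\mu)=\langle g_a,\mu-q_a\rangle$ and is assigned the scale $\sigma_a=\max\{\epsilon,\|L_a^\top g_a\|\}$. In round $t$ we solve the convex program
$$\min\ \Psi(\mu,L)\quad\text{subject to}\quad s_a(\mu)\ge\epsilon,\quad\|L^\top g_a\|\le\sigma_a^{\kappa}s_a(\mu)^{1-\kappa}\quad(a<t).\tag{$P_t$}$$
Denote its solution by $(\mu_t,L_t)$ and its value by $\Psi_t$, with $\Psi_t=\infty$ if it is infeasible. Thus $0=\Psi_1\le\Psi_2\le\cdots$.

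**Step 3) Query Phase.** The *clock* of tier $j$ reads $\lfloor\Psi_t/\delta_j\rfloor$. For $t\ge2$, let $j_t$ be the first tier whose clock has changed since round $t-1$, or $J$ if none has. We query
$$q_t=\mu_t+L_t\xi_t,\qquad\xi_t=\Pi_{j_t-1}L_t^{-1}(q_{t-1}-\mu_t).\tag{2}$$
In the first round, $j_1=1$ and $\xi_1=0$. Tiers $j\ge j_t$ are said to be *reset*. Since $L_t$ is lower triangular, $q_t$ agrees with $q_{t-1}$ on all other tiers.

> **Algorithm 1: Tiered Cutting Planes**
>
> 1. Input: $\epsilon$ and $(d_m,R_m)_{m\le N}$. Compute the tiers and parameters of Step 1.
> 2. For $t=1,2,\dots$:
>    - Solve $(P_t)$. Halt if $\Psi_t>J$.
>    - Query $q_t$ from (2). Return it if the oracle accepts.
>    - Otherwise record the cut $g_t$ and its scale $\sigma_t$.

## 4 Algorithmic Analysis

We first show that every query makes progress even though some of its coordinates are out of date. We then count the resets. Theorem 1 combines the two, and all proofs are in Supp. A.

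**Definition 2. Regular Round.** *Round $t$ is regular if $\Psi_t\le J$ and $s_a(\mu_t)\le2^{1/\kappa}\sigma_a$ for all $a<t$.*

Throughout, $\omega(x)=7\sqrt x+3x$.

### 4.1 Optimization Accuracy

**Lemma 1. Prefix Stability.** *Let round $t$ be regular and let $(\mu',L')$ be feasible for $(P_t)$. Put*
$$\Delta=\Psi(\mu',L')-\Psi_t,\qquad M=L_t^{-1}\,[\,\mu'-\mu_t\mid L'-L_t\,]\in\mathbb R^{d\times(1+d)}.$$
*Then every tier $j$ satisfies $\|\Pi_jM\|\le\omega(\bar K_j\Delta/\kappa)$.*

**Remark 1.** Moving the first $j$ tiers by a constant, as measured by the current ellipsoid, requires $\Psi$ to grow by order $\kappa/\bar K_j$. This holds however far the later tiers move. The bound comes from the curvature of the constraints, and it becomes vacuous at $\kappa=0$, which corresponds to (1).

**Lemma 2. Central Queries.** *Every round in which TierCut makes a query is regular and satisfies $\|\xi_t\|\le1/4$.*

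**Lemma 3. Progress.** *Every cut gives $\Psi_{t+1}-\Psi_t>\kappa/(1600K)$, so TierCut makes at most $1+1600JK/\kappa$ queries. If it halts with $\Psi_t>J$, then no $z\in\mathcal X$ satisfies $\langle g_a,z-q_a\rangle\ge\epsilon$ for all $a<t$.*

### 4.2 Analysis of Cost Efficiency

**Lemma 4. Number of Runs.** *For any sequence of unit vectors $g_t$ and every module $m$,*
$$n_m\le1+6400J^2K_m/\kappa.$$

In a feasibility instance, the center of the promised ball satisfies all the inequalities in Lemma 3. The algorithm can therefore stop only by finding a point of $Q$, which gives our main result.

**Theorem 1. Cost Bound.** *TierCut solves the feasibility problem with $O(JK\log(2K))$ queries, and*
$$n_m=O\big(J^2\log(2K)\,K_m\big)\qquad\text{for all }m\text{ simultaneously}.$$
*Hence $\Gamma=O\big(J^2\log(2K)\sum_mc_mK_m\big)$ for every cost vector. The constants are universal, and $J^2\log(2K)=O(\log^3(2K))$.*

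The same counts yield an accuracy certificate in the sense of Nemirovski et al. [2010].

**Corollary 1. Minimization and Saddle Points.** *Let $F:\mathcal X\to\mathbb R^d$ satisfy $\|F\|\le1$. Within the bounds of Theorem 1, one can query $F$ at points $p_t\in\mathcal X$ and find probability weights $\pi_t$ with*
$$\max_{z\in\mathcal X}\sum_t\pi_t\langle F(p_t),p_t-z\rangle\le\epsilon.$$
*If $F$ is a subgradient field of a convex function, then $\sum_t\pi_tp_t$ is an $\epsilon$-minimizer. If $F=(\partial_xf,-\partial_yf)$ for a convex–concave $f$, with each module belonging to one player, then this point has duality gap at most $\epsilon$.*

**Remark 2. Comparison with nesting.** For a fixed number of modules, the overhead is the single factor $O(\log(2K))$. The two classical regimes can also be mixed. Take a $d_1$-dimensional unit ball followed by a unit ball of arbitrary dimension. TierCut runs the first module $\tilde O(d_1)$ times and makes $\tilde O(\epsilon^{-2})$ queries. A subgradient method nested inside a cutting-plane method has the bound $\tilde O(d_1\epsilon^{-2})$.

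## 5 Lower Bounds

The first lower bound holds for all modules on a single distribution of instances, so it can be summed against any cost vector.

**Theorem 2. Necessity of the Prefix Complexities.** *Suppose that each $\mathcal X_m$ is a ball of radius $R_m\ge4\epsilon$, or that $\mathcal X=[-1,1]^d$ and $\epsilon\le1/4$. For both tasks there is a distribution of instances on which every randomized algorithm with success probability at least $1/2$ has*
$$\mathbb E[n_m]\ge K_m/65\qquad\text{for all }m.$$

Together, Theorem 1, Corollary 1 and Theorem 2 show that the minimax cost on these domains is $\tilde\Theta(\sum_mc_mK_m)$. It is natural to guess that the logarithms can be removed altogether. The next result rules this out for deterministic algorithms.

**Theorem 3. An Unavoidable Overhead.** *Let $d_m=2^m$, $c_m=2^{-m}$, $\mathcal X=[-1,1]^d$ and $\epsilon\le1/(2N^3)$. For all sufficiently large $N$, every deterministic feasibility algorithm has worst-case cost*
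$$\Gamma=\Omega\Big(\frac N{\log^2N}\sum_mc_mK_m\Big).$$
*In terms of $d$, the overhead is $\Omega(\log d/(\log\log d)^2)$.*

## 6 Discussion

Up to logarithmic factors, a module in a convex pipeline needs to be run only as often as it and its predecessors require. One query sequence achieves this for all modules, and hence for all costs.

Three questions remain. The worst-case overhead of deterministic methods lies between $J/\log^2J$ and $J^2\log K$, and we do not know its exact order. We assume that $(P_t)$ is solved exactly and have not analyzed arithmetic complexity. Finally, our results do not cover oracles that charge separately for the early coordinates of a subgradient.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. F. Benders. Partitioning procedures for solving mixed-variables programming problems. *Numerische Mathematik*, 1962.
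- M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization. *NeurIPS*, 2023.
- G. Braun, C. Guzmán, S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inf. Theory*, 2017.
- H. Buhrman, P. B. Miltersen, J. Radhakrishnan, S. Venkatesh. Are bitvectors optimal? *SIAM J. Comput.*, 2002.
- A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- M. Dredze, K. Crammer, F. Pereira. Confidence-weighted linear classification. *ICML*, 2008.
- E. Gladin, M. Alkousa, A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Automation and Remote Control*, 2021.
- K. Gruntkowska, Y. Maziane, Z. Qu, P. Richtárik. Drop-Muon: Update less, converge faster. Preprint, 2025.
- H. Jiang, Y. T. Lee, Z. Song, S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*, 2020.
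- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- F. Kittaneh, Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.*, 2010.
- D. Kovalev, A. Gasnikov, G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. Preprint, 2022.
- A. Lewis. Efficient sampling of fast and slow cosmological parameters. *Phys. Rev. D*, 2013.
- C.-H. Lin, J. D. Miano, E. L. Dyer. Bayesian optimization for modular black-box systems with switching costs. *UAI*, 2021.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Doklady*, 1988.
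- J. Torrado, A. Lewis. Cobaya: Code for Bayesian analysis of hierarchical physical models. arXiv:2005.05290, 2020.
- P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Programming*, 1996.
- X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

# Supplementary Materials

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Write $(\mu,L)=(\mu_t,L_t)$ and $W=\operatorname{diag}(w_i)$. We will construct finitely many unit vectors $u_\alpha$ and numbers $\lambda_\alpha,E_\alpha\ge0$ such that
$$\sum_\alpha\lambda_\alpha u_\alpha u_\alpha^\top=W,\qquad\kappa\sum_\alpha\lambda_\alpha E_\alpha\le\Delta,\qquad\|M^\top u_\alpha\|\le\omega(E_\alpha).\tag{3}$$
The first identity is a weighted version of the decomposition of John [1948].

*The lemma follows from (3).* Let $y$ be a unit vector with $\Pi_jy=y$, and put $\beta_\alpha=\langle u_\alpha,W^{-1}y\rangle$. Then
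$$y=\sum_\alpha\lambda_\alpha\beta_\alpha u_\alpha,\qquad|\beta_\alpha|\le\bar K_j,\qquad\sum_\alpha\lambda_\alpha\beta_\alpha^2=y^\top W^{-1}y\le\bar K_j.$$
By Cauchy–Schwarz,
$$\|M^\top y\|\le\sum_\alpha\lambda_\alpha|\beta_\alpha|\big(7\sqrt{E_\alpha}+3E_\alpha\big)\le7\sqrt{\bar K_j\Delta/\kappa}+3\bar K_j\Delta/\kappa.$$
It remains to prove (3).

*The decomposition.* The point $(\mu,L/2)$ satisfies the affine constraints of $(P_t)$ and satisfies the other constraints strictly. All functions involved are differentiable at $(\mu,L)$. The Karush–Kuhn–Tucker conditions therefore hold.

Let $\gamma_a\ge0$ be the multiplier of the constraint $\phi_a:=\|L^\top g_a\|-\sigma_a^\kappa s_a(\mu)^{1-\kappa}\le0$. The index $\alpha$ ranges over the cuts $a$ with $\gamma_a>0$ and over the coordinates $i$. With $h_a=\|L^\top g_a\|$, define
$$u_a=\frac{L^\top g_a}{h_a},\quad\lambda_a=\gamma_ah_a,\qquad\qquad u_i=\frac{L^\top e_i}{\|L^\top e_i\|},\quad\lambda_i=\frac{w_i\|L^\top e_i\|^2}{\rho_i^2}.$$
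For a lower triangular $A$, the derivative of the Lagrangian in the direction $(0,LA)$ is
$$\sum_\alpha\lambda_\alpha u_\alpha^\top Au_\alpha-\sum_iw_iA_{ii}=\operatorname{tr}\Big(A\Big(\sum_\alpha\lambda_\alpha u_\alpha u_\alpha^\top-W\Big)\Big).$$
This vanishes for every such $A$. The matrix multiplying $A$ is symmetric, so it is zero.

*The bound on $\Delta$.* Let $D=(\mu'-\mu,\,L'-L)$, and define
$$E_i=\|M^\top u_i\|^2,\qquad E_a=-\frac{\langle\nabla\phi_a,D\rangle}{\kappa h_a}.$$
Expanding the quadratic part of $\Psi$ and using convexity of $-\ln$ gives
$$\Delta\ge\langle\nabla\Psi,D\rangle+\tfrac12\sum_i\lambda_iE_i.$$
If the constraint $s_a\ge\epsilon$ has a positive multiplier, it is tight, and so $s_a(\mu')\ge s_a(\mu)$. Stationarity therefore gives $\langle\nabla\Psi,D\rangle\ge\kappa\sum_a\lambda_aE_a$. Since $\kappa\le1/2$, the second claim of (3) follows.

*The bound on each term.* The third claim is immediate for coordinates. Fix a cut with $\gamma_a>0$ and drop its index. Its constraint is tight, so $h=\sigma^\kappa s(\mu)^{1-\kappa}$. Put
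$$x=\frac{s(\mu')}{s(\mu)},\qquad v=\frac{L'^\top g}h,\qquad r=\kappa+(1-\kappa)x.$$
Differentiating $\phi$ gives $\kappa E=r-\langle u,v\rangle$. Feasibility of $(\mu',L')$ gives $\|v\|\le x^{1-\kappa}$.

By the weighted AM–GM inequality,
$$x^{1-\kappa}\le(1-2\kappa)x+2\kappa\sqrt x=r-\kappa(\sqrt x-1)^2,$$
which is the refined Young inequality of Kittaneh and Manasrah [2010]. Hence $E\ge(\sqrt x-1)^2\ge0$, and so $|x-1|\le2\sqrt E+E$. We also have $\|v\|\le r$, so
$$\|v-u\|^2\le r^2-2(r-\kappa E)+1\le(x-1)^2+E.$$
Thus $\|v-u\|\le3\sqrt E+E$.

Finally, $M^\top u=\big((x-1)s(\mu)/h,\ v-u\big)$, and regularity gives $s(\mu)/h=(s(\mu)/\sigma)^\kappa\le2$. Therefore
$$\|M^\top u\|\le2|x-1|+\|v-u\|\le7\sqrt E+3E.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

We use induction on $t$. The first round is immediate. Suppose that $\Psi_t\le J$ and that the claims hold in all earlier rounds.

*Centrality.* If tier $j$ is reset in round $t$, its block of $\xi_t$ is zero. Otherwise, let $\tau<t$ be the round of its last reset. None of the first $j$ clocks has changed since then, so
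$$\Pi_jq_t=\Pi_jq_\tau,\qquad\Psi_t-\Psi_\tau<\delta_j.$$
Apply Lemma 1 in round $\tau$ to $(\mu_t,L_t)$. It gives
$$\|\Pi_jM\|\le\omega\Big(\frac1{1600J}\Big)\le\frac1{5\sqrt J}.$$
By (2),
$$L_\tau^{-1}(q_t-q_\tau)=M\begin{pmatrix}1\\\xi_t\end{pmatrix}+\xi_t-\xi_\tau.$$
The left side vanishes on tier $j$ because $L_\tau^{-1}$ is lower triangular. So does $\xi_\tau$, because tier $j$ was reset in round $\tau$. The block of $\xi_t$ on tier $j$ therefore has squared norm at most $(1+\|\xi_t\|^2)/(25J)$. Summing over tiers gives $\|\xi_t\|^2\le1/24$.

*Regularity.* Fix $a<t$ and apply Lemma 1 in round $a$ to $(\mu_t,L_t)$, with $j=J$ and $\Delta\le J$. Since $\|L_a^\top g_a\|\le\sigma_a$,
$$s_a(\mu_t)=\big\langle L_a^\top g_a,\ L_a^{-1}(\mu_t-\mu_a)-\xi_a\big\rangle\le\sigma_a\Big(\omega(JK/\kappa)+\frac14\Big)\le\frac{11JK}\kappa\,\sigma_a.$$
We have $J\le2K$ and $2^{1/(2\kappa)}=32K^2\ge1/\kappa$. Hence $11JK/\kappa\le2^{1/\kappa}$. $\blacksquare$

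### A.3 Proof of Lemma 3

Suppose that $\Psi_{t+1}-\Psi_t\le\kappa/(1600K)$. Lemma 1, applied to $(\mu_{t+1},L_{t+1})$, gives $\|M\|\le1/5$. With $h=\|L_t^\top g_t\|$, this and Lemma 2 imply
$$s_t(\mu_{t+1})\le\Big(\frac15+\frac14\Big)h=0.45h,\qquad\|L_{t+1}^\top g_t\|\ge0.8h.$$
If $h\le\epsilon$, the constraint $s_t\ge\epsilon$ fails. If $h>\epsilon$, then $\sigma_t=h$ and
$$\sigma_t^\kappa s_t(\mu_{t+1})^{1-\kappa}\le\sqrt{0.45}\,h<0.8h,$$
so the other constraint fails. This contradiction proves the increase. The query bound follows because queries are made only while $\Psi_t\le J$.

Now suppose that $z\in\mathcal X$ has $s_a(z)\ge\epsilon$ for all $a<t$. Since $\sigma_a\ge\epsilon$, the pair $(z,\epsilon I)$ is feasible for $(P_t)$. By the choice of $\rho_i$, a module $m$ in tier $j$ contributes at most $k_m/\bar K_j$ to $\Psi(z,\epsilon I)$. Each tier thus contributes at most one, and $\Psi_t\le J$. $\blacksquare$

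### A.4 Proof of Lemma 4

Let module $m$ belong to tier $j$. If $j=J$, then $K<2K_m$ and Lemma 3 gives the claim.

If $j<J$, every run after the first requires one of the first $j$ clocks to change. Clock $i$ changes at most $J/\delta_i=1600J^2\bar K_i/\kappa$ times while queries are made. The numbers $\bar K_1,\dots,\bar K_j$ lie in distinct dyadic intervals, the last of which contains $K_m$. Their sum is therefore at most $4K_m$. $\blacksquare$

### A.5 Proof of Corollary 1

We use the projection reduction of Cutkosky [2020]. Let $p_t$ be the projection of $q_t$ onto $\mathcal X$. Projection acts on each module separately, so querying $p_t$ instead of $q_t$ does not increase any $n_m$.

Let $\nu_t$ be the unit vector along $q_t-p_t$, or zero if $q_t=p_t$. Put
$$\tilde g_t=-F(p_t)-\max\{0,\langle-F(p_t),\nu_t\rangle\}\,\nu_t.$$
Then $\|\tilde g_t\|\le1$ and $\langle\tilde g_t,\nu_t\rangle\le0$. For $z\in\mathcal X$ we also have $\langle\nu_t,z-p_t\rangle\le0$, and so
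$$\langle\tilde g_t,z-q_t\rangle\ge\langle\tilde g_t,z-p_t\rangle\ge\langle F(p_t),p_t-z\rangle.$$
If $\tilde g_t=0$, then $p_t$ alone is a certificate. Otherwise give TierCut the cut $\tilde g_t/\|\tilde g_t\|$. When it halts, Lemma 3 shows that $\min_t\langle F(p_t),p_t-z\rangle<\epsilon$ for every $z\in\mathcal X$.

The minimax theorem now supplies the weights $\pi_t$. The two consequences follow from the subgradient inequalities and Jensen's inequality. Returning the average adds at most one run of each module. $\blacksquare$

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 2

We adapt the string-guessing construction of Nemirovski and Yudin [1983] and Braun et al. [2017], counting runs in place of queries.

*The instance.* In module $m$, use $d_m'=\min\{d_m,\lfloor R_m^2/(16\epsilon^2)\rfloor\}$ coordinates, each with range $[-a_m,a_m]$, where $a_m=R_m/\sqrt{d_m'}\ge4\epsilon$. The resulting box lies in $\mathcal X$. Each of these coordinates hides $b_m=\lceil\log_8(a_m/(2\epsilon))\rceil\ge1$ independent uniform signs.

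We have $d_m'b_m\ge k_m/16$. If $d_m'=d_m$, this follows from $\frac12\ln(1+y^2)\le7\log_8(y/2)$ for $y\ge4$. Otherwise it follows from $d_m'\ge R_m^2/(32\epsilon^2)$.

Consider one coordinate $x$ with signs $\chi_0,\dots,\chi_{b_m-1}$. Put $r_l=4^{-l}a_m$, $o_0=0$ and $o_{l+1}=o_l+\frac34\chi_lr_l$. Define a *piece* and its *envelope* by
$$f_l(x)=2^{-l}\big(r_l/2-\chi_l(x-o_l)\big),\qquad\bar f_l(x)=2^{-l}\big(r_l/2+|x-o_l|\big).$$
Then $f_l\le\bar f_l$, $\bar f_{l+1}<\bar f_l$ and $\bar f_l>\epsilon$. The envelope $\bar f_l$ depends only on the signs before $\chi_l$. The intervals $[o_l-r_l,o_l+r_l]$ are nested, and $f_l\le0$ on interval $l+1$.

Let $f$ be the maximum of zero and all pieces of all coordinates. It is convex and $1$-Lipschitz, and $\min_{\mathcal X}f=0$.

*The oracle.* At a query $q$, inspect the pieces in decreasing order of their envelopes at $q$, breaking ties by a fixed rule. Stop at the first *hit*, meaning a piece that equals its envelope at $q$, or when no pieces remain. Envelopes decrease along each coordinate, so the next piece is always determined by signs already inspected.

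No uninspected piece exceeds the hit. The inspected signs therefore determine $f(q)$ and a subgradient, which the oracle returns. A sign inspected for the first time is uniform given the past, and it produces a hit with probability at least $1/2$.

*Counting.* Fix $m$, and consider the $B_m\ge(K_m-1)/16$ pieces of the first $m$ modules. Their values, envelopes and relative order stay fixed from one run of module $m$ until the next. Once one of them is found to be a hit, no new one is inspected until the next run. At most $n_m$ of their first inspections are therefore hits, so the expected number of them ever inspected is at most $2\mathbb E[n_m]$.

At a point with $f\le\epsilon$ there is no hit, and every piece is inspected. Success with probability $1/2$ thus gives $\mathbb E[n_m]\ge B_m/4$. Together with $n_m\ge1$, this yields $\mathbb E[n_m]\ge K_m/65$.

For feasibility, take $Q=\{f\le\epsilon\}$. It contains the ball of radius $\epsilon$ around a minimizer, and normalized negative subgradients give a separation oracle. $\blacksquare$

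### B.2 Proof of Theorem 3

The adversary builds each cut from many modules, so that a random candidate point satisfies almost all cuts. It then uses the last module to repair the exceptions. The repair is a version of the expander storage scheme of Buhrman et al. [2002].

**Lemma 5.** *Let $n,p\ge1$ and $D\ge5$ be integers, and put $s=p^2/(32nD^4)$. There are vectors $a_1,\dots,a_n\in\mathbb R^p$ with $\|a_t\|_1=D$ and the following property. For all signs $\chi_1,\dots,\chi_n$ and every $B\subseteq[n]$ with $|B|\le s$, some $y\in[-1,1]^p$ satisfies*
$$\chi_t\langle a_t,y\rangle\ge D-4\quad(t\in B),\qquad\chi_t\langle a_t,y\rangle\ge-4\quad(t\notin B).$$

*Proof.* Give each $t$ a list of $D$ independent uniform neighbors in $[p]$, and let $a_t$ count them with multiplicity. If a set of $k\le2s$ indices has fewer than $(D-2)k$ distinct neighbors, then at least $2k$ of its draws repeat earlier ones. The probability that such a set of size $k$ exists is at most
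$$\binom nk\binom{Dk}{2k}\Big(\frac{Dk}p\Big)^{2k}\le\Big(\frac{e^3nD^4k}{4p^2}\Big)^k\le3^{-k}.$$
These probabilities sum to less than one, so we can fix lists for which no such set exists.

If $B$ is empty, take $y=0$. Otherwise start from $S=B$, and repeatedly add any index that has at least five list entries among the neighbors of $S$. If $|S|$ reached $2|B|$, then $S$ would have at most $(2D-5)|B|<(D-2)|S|$ neighbors. The process therefore stops with $|S|<2s$.

By Hall's theorem, we can assign $D-2$ of its neighbors to each $t\in S$, with no neighbor assigned twice. Set $y=\chi_t$ on the neighbors assigned to $t$, and $y=0$ elsewhere. Indices in $S$ satisfy the first inequality. Every other index has at most four list entries in the support of $y$. $\blacksquare$

*Epochs.* We may assume that the algorithm never repeats a query, since answering repetitions from memory does not increase the cost. On transcripts where it stops or is undefined, let it continue with arbitrary new points.

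Let $\ell=\lfloor N/(500\ln N)\rfloor$. Split the queries greedily into *epochs*. Each epoch is a maximal stretch of cost at most $\ell N/8$, where its first query is treated as running all modules. A query costs at least $2^{-N}$ and less than one. An epoch therefore has at most $n:=N^22^N$ queries, and its actual cost is at least $\ell N/8-2$.

We claim that, given any axis-parallel cube, the adversary can answer one epoch so that all its cuts hold strictly on a subcube smaller by the factor $2N^3$. By translating and scaling, take the cube to be $[-N,N]^d$.

*The adversary.* Take the vectors of Lemma 5 in module $N$, with $p=2^N$ and $D=N^2+5$. Split each module $m<N$ into $2^{m-1}$ coordinate planes. The adversary keeps a candidate point $z$, initially zero, and a direction $u_m$ for each $m<N$.

When $q_t$ runs module $m<N$, the adversary takes the next plane of that module in cyclic order.

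- If this plane has been used fewer than $\ell$ times, it picks a unit vector in the plane orthogonal to $z-q_t$ and multiplies it by a fresh uniform sign. This vector becomes $u_m$, and $z$ is replaced by $z+u_m$.
- Otherwise the module is *exhausted*, and $u_m=0$.

Directions of modules that are not run stay unchanged. Let $u_{m,t}$ be the directions after these updates. Choose $\chi_t\in\{\pm1\}$ with $\chi_t\langle a_t,q_t\rangle\le0$, and answer with the normalization of
$$g_t=\sum_{m<N}u_{m,t}+\chi_ta_t.$$

*Most cuts hold at the final candidate.* Exhausting a module costs more than $\ell2^{m-1}c_m=\ell/2$. At most $N/4$ modules are therefore exhausted, and at least $N/2$ of the vectors $u_{m,t}$ are nonzero. Just after round $t$, each nonzero one has $\langle u_{m,t},z-q_t\rangle=1$, because neither $z$ nor the query has changed in module $m$ since its last run.

Let $\bar z$ be the candidate at the end of the epoch, and put
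$$S_t=\sum_{m<N}\langle u_{m,t},\bar z-q_t\rangle.$$
Then $S_t\ge N/2+Y_t$, where $Y_t$ collects the effect of the updates after round $t$. Only updates in the planes of the vectors $u_{m,t}$ contribute, and there are at most $\ell N$ of these. Each contribution is a fresh uniform sign times a predictable number in $[-1,1]$. Thus $S_t\ge-N^2$ always. Conditionally on the history through round $t$, the Azuma–Hoeffding inequality gives
$$\Pr[S_t<N/4]\le\exp\Big(-\frac N{32\ell}\Big)\le N^{-15}.$$
Hence for some outcome of the signs, the set $B=\{t:S_t<N/4\}$ has at most $nN^{-15}$ elements. For large $N$ this is at most $s=n/(32N^4D^4)$. The algorithm is deterministic, so the adversary can use this outcome.

*The repair.* Take $y$ from Lemma 5, placed in module $N$, and put $z^*=\bar z+y$. Since $\bar z$ vanishes on module $N$,
$$\langle g_t,z^*-q_t\rangle\ge S_t+\chi_t\langle a_t,y\rangle.$$
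For $t\in B$ the right side is at least $-N^2+D-4=1$. For $t\notin B$ it is at least $N/4-4\ge1$.

Moreover, $\|g_t\|_1\le\sqrt2N+D<2N^2$ and $\|z^*\|_\infty\le\ell$. The cube of half-side $1/(2N^2)$ around $z^*$ therefore lies in $[-N,N]^d$ and satisfies every cut strictly. This proves the claim.

*Conclusion.* Starting from $\mathcal X$, apply the claim for $H=\lfloor\ln(1/\epsilon)/\ln(2N^3)\rfloor\ge1$ epochs, and let $Q$ be the final cube. It contains a ball of radius $\epsilon$, all answers are valid for it, and it contains none of the queries. Hence
$$\Gamma\ge H\Big(\frac{\ell N}8-2\Big)=\Omega\Big(\frac{N^2}{\log^2N}\log\frac1\epsilon\Big).$$
Since $\sum_mc_mK_m=O(N\log(1/\epsilon))$, the theorem follows. $\blacksquare$
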